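# On the Hardness of Approximating Counterfactual Explanations for Almost Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation tells a user how to change an input in order to obtain a requested prediction. Artelt, Olsen and Tierney constructed ReLU networks, additive tree models and kNN models for which the objective of Wachter et al. cannot be approximated within $2^{p(n)}$ for any polynomial $p$. They left the average case open. We show that hard models are typical. Take any model from these classes that distinguishes $2^{n^{\Omega(1)}}$ inputs, add a little Gaussian noise to its parameters, and round them. Under standard worst-case lattice assumptions, every efficient algorithm then misses the factor $2^{p(n)}$ with probability $1-o(1)$. For high-precision parameters and a noisy target, we determine the best achievable ratio up to lower-order factors: it is attained by changing nothing. The results cover networks of any constant depth, and tree and kNN models with continuous features. A worst-case version contains the earlier theorems as special cases.

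## 1 Introduction

Counterfactual explanations are among the most widely used tools of explainable artificial intelligence (XAI), so it matters whether good ones can be computed. Artelt et al. (2025) gave a strongly negative answer for the formulation of Wachter et al. (2017). Unless P = NP, no polynomial time algorithm approximates it within $2^{p(n)}$ for one-hidden-layer ReLU networks, additive tree models or k-nearest neighbor (kNN) models with binary features.

Their hard models encode 3-SAT formulas, and a practitioner may reasonably doubt that such a model will ever arise. Artelt et al. accordingly call for average-case analyses, for results on continuous features, and for inapproximability results on semi-factuals. This leads to the question we study: is inapproximability a property of a few constructed models, or of most models?

Our contributions are the following.

1. We show that *every* sufficiently rich model in the three classes is close to models for which the factor $2^{p(n)}$ is out of reach (Theorem 1). This contains the three theorems of Artelt et al.
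2. Under lattice assumptions, we show that *almost all* nearby models are hard, now also for networks of any constant depth (Theorem 2).
3. For noisy targets, we prove matching upper and lower bounds on the approximation ratio (Theorem 3). We also obtain average-case inapproximability of semi-factuals (Corollary 2).

Section 2 fixes definitions and assumptions, and Section 3 reviews earlier work. Section 4 states the results, whose proofs are in Appendix A. Section 5 discusses limitations and open questions.

## 2 Background & Foundations

### 2.1 Counterfactual & Semi-factual Explanations

**Definition 1 (WACHTER-CFE).** Given a regressor $h:\mathcal X\to\mathbb R$, an instance $x_{\rm orig}$, a target $y$ and $\lambda>0$, minimize
$$f(x)=(h(x)-y)^2+\lambda\,\theta(x)$$
over $x\in\mathcal X$, where $\theta(x)$ is the number of features in which $x$ differs from $x_{\rm orig}$.

We call $x$ a $K$-approximation if $f(x)\le K\cdot\mathrm{OPT}$. Our lower bounds use only that $\theta$ is nonnegative and polynomially bounded, so they extend to all such costs after rescaling $\lambda$.

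Artelt et al. take $\lambda=1$ and scale the output by an exponentially large $M$. This is equivalent to taking $\lambda=M^{-2}$ without scaling, which is the normalization we use.

A *semi-factual* is an input with the same prediction as $x_{\rm orig}$. The Maximum Change Allowed (MCA) problem asks for one that maximizes $\theta$.

### 2.2 Computational Complexity

An *efficient algorithm* is a family of polynomial-size circuits. This includes randomized polynomial time algorithms. *With high probability* (w.h.p.) means with probability $1-o(1)$. We use two standard assumptions.

**SIS.** Let $N$, $\beta$ and a prime $Q\ge k\beta$ be polynomially bounded in $k$. Given a uniform $A\in\mathbb Z_Q^{k\times N}$, no efficient algorithm finds, with non-negligible probability, a nonzero integer vector $(z,e)$ with $Az+e\equiv0\pmod Q$ and $\|(z,e)\|_2\le\beta$.

This is the normal form of the Short Integer Solution problem. The assumption follows from the worst-case hardness of approximating shortest independent vectors in lattices within polynomial factors (Ajtai, 1996; Gentry et al., 2008).

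**Ring-LWE.** For $k$ a power of two, let $R=\mathbb Z[X]/(X^k+1)$, and let $\|r\|$ be the $\ell_1$-norm of the coefficients of $r$. There is a constant $c_0$ with the following property. For every polynomially bounded prime $Q\ge k^{c_0}$ with $Q\equiv1\pmod{2k}$, there is an efficiently samplable distribution $\chi$ on $\{r\in R:\|r\|\le k^{c_0}\}$ such that efficient algorithms have negligible advantage in distinguishing $(a,as+e)$ from a uniform pair in $R/QR$. Here $a$ is uniform and $s,e\sim\chi$.

This follows from the worst-case quantum hardness of approximating shortest vectors in ideal lattices of $R$ within polynomial factors (Lyubashevsky et al., 2013a;b).

### 2.3 Specific Models Considered

A model $h_w$ consists of a *structure* and a parameter vector $w$. Its size $n$ exceeds the number $d$ of features, the number of parameters and the description length of the structure.

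- **ReLU networks** are fully connected, with a constant number $L\ge2$ of weight layers and a linear output. The parameters are all weights and biases. The domain is $\{0,1\}^d$, and we put $T=1$.
- **Additive tree models** average $T$ decision trees. The parameters are the leaf values.
- **kNN models** average the labels of the $T$ nearest training points in Euclidean distance, with ties broken by index. The parameters are the labels.

For the last two classes the domain is $\{0,1\}^d$ or $\mathbb R^d$, and we put $L=1$. In all cases,
$$h_w(x)=\Pi_{w,x}(w)/T, \tag{1}$$
where the *path polynomial* $\Pi_{w,x}$ is multilinear, has degree at most $L$, and has coefficients in $\{0,1\}$.

For tree and kNN models, $\Pi_{w,x}$ is the sum of the variables of the leaves or neighbors that $x$ selects. For networks, call a hidden neuron *active* if its pre-activation is positive. Then $\Pi_{w,x}$ has one monomial for each path to the output that starts at a bias or at a feature with $x_i=1$ and uses only active hidden neurons. In each case it can be computed in polynomial time.

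An input is *live* if every hidden layer has an active neuron. For tree and kNN models, all inputs are live.

**Definition 2 (Rich family).** Fix constants $c\in\mathbb N$ and $\varepsilon>0$. A rich family specifies, for each large $n$, a structure, base parameters with $\|w^{\rm base}\|_\infty\le n^c$, an instance $x_{\rm orig}$, and a set $D\subseteq\mathcal X$ of size $P\ge2^{n^\varepsilon}$. For tree and kNN models, the elements of $D$ must have distinct path polynomials.

The set $D$ is *complete* if it equals $\{0,1\}^d$ (networks) or represents every path polynomial that occurs (tree and kNN models). All inputs, and $\lambda$, have descriptions of polynomial length.

**Definition 3 (Smoothed family).** Given a rich family and noise levels $\sigma_i\in[n^{-c},n^c]$, independently draw $w_i\sim\mathcal N(w_i^{\rm base},\sigma_i^2)$ and a uniform $x^*\in D$. We require that $x^*$ is live for $w$ w.h.p. The *$b$-bit model* is $h=h_{\bar w}$, where a bar denotes rounding down to a multiple of $2^{-b}$.

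These conditions are mild. A forest is rich as soon as $n^\varepsilon$ different features are split at roots of trees. A *randomly initialized network* is a smoothed family with $D=\{0,1\}^d$. By this we mean $w^{\rm base}=0$, $n=d^{O(1)}$ and hidden widths tending to infinity. Indeed, given the previous layer, its neurons are active independently with probability $1/2$.

## 3 Overview of Computational Complexity Results

**Worst-case results.** Computing optimal counterfactuals is NP-hard for ReLU networks (Barceló et al., 2020), additive trees (Cui et al., 2015) and kNN models (Barceló et al., 2025). Weng et al. (2018) proved logarithmic inapproximability for the closest counterfactual of a ReLU network. Bassan et al. (2026) rule out bounded approximation of smallest probabilistic contrastive explanations. Like the theorems of Artelt et al., these results concern specially constructed models.

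**Smoothed and average-case results.** Soltanalian (2026) constructs networks whose verification remains hard after Gaussian parameter noise. There, noise fails to destroy the hardness of some base networks. In our results, it creates hardness for all rich ones.

The work closest to our proofs is that of Vafa & Vaikuntanathan (2025), who base the hardness of balancing Gaussian numbers on worst-case lattice problems. That result concerns linear functions, as do the subset-sum hash functions of Impagliazzo & Naor (1996). Bogdanov et al. (2026) study deep networks in which a Gaussian first layer makes near-collisions hard to find. Our networks have a scalar output, and collisions can arise in any layer. Benedetti et al. (2026) study collision resistance of single-layer networks.

Table 1 compares the results on WACHTER-CFE.

| Result | Hard models | Hidden layers | Factor | Assumption |
|---|---|---|---|---|
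| Artelt et al. | constructed ones | one | $2^{p(n)}$ | P ≠ NP |
| Theorem 1 | some near every rich model | one | $2^{p(n)}$ | P ≠ NP or NP ⊄ P/poly, depending on the family |
| Theorem 2 | almost all near every rich model | any constant | $2^{p(n)}$ | lattice |
| Theorem 3 | the same, with a noisy target | any constant | tight | lattice |

*Table 1: Inapproximability of WACHTER-CFE. Every row also covers additive tree and kNN models.*

## 4 New Inapproximability Results for Counterfactual Explanations

We begin with the worst case. A set $S$ of leaves or training points is *shattered* if, for each $S'\subseteq S$, some input selects exactly the members $S'$ of $S$.

**Theorem 1.** *Fix a rich family of one-hidden-layer networks, additive tree models or kNN models in which all of $D$ is live for $w^{\rm base}$. If NP ⊄ P/poly, then for no polynomial $p$ is there a polynomial time $2^{p(n)}$-approximation algorithm for WACHTER-CFE on the models with this structure and $\|w-w^{\rm base}\|_\infty\le n^{-c}$.*

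*The assumption P ≠ NP suffices if the base models and $x_{\rm orig}$ are computable in time $n^{O(1)}$, together with, for tree and kNN models, a shattered set of size $n^{\Omega(1)}$.*

Theorems 1–3 of Artelt et al. follow from three simple base models: the single neuron $\mathrm{ReLU}(1+\sum_i x_i)$, a forest with one stump per feature, and the kNN model with training points $\frac12\mathbf 1\pm e_i$ and $T=d$.

For the remaining results, *the lattice assumption* means SIS for these three model classes, and Ring-LWE for networks with two or more hidden layers. In our main theorem, the user requests the prediction that some random other input receives.

**Theorem 2.** *Under the lattice assumption, the following holds for every smoothed family, polynomial $p$ and constant $\delta>0$. Let*
$$n^\delta\le b\le\frac{\log_2P}{2L},\qquad 0<\lambda<n^{-3}2^{-p(n)-2Lb}.$$
*Let $h$ be the $b$-bit model and $y=h(x^*)$. Then every efficient algorithm finds a $2^{p(n)}$-approximation for $(h,x_{\rm orig},y,\lambda)$ with probability only $o(1)$.*

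Next we perturb the target as well, so that no exact solution is planted. The achievable ratio can then be determined for all $\lambda\le1$.

**Theorem 3.** *Fix a smoothed family and a sufficiently large constant $C$. Let $h$ be the $b$-bit model with $2n\le b\le n^{O(1)}$. Let $y=h(x^*)+\bar\nu$ for an independent $\nu\sim\mathcal N(0,\tau^2)$, where $\tau=n^{-C}$. For $\lambda=\lambda(n)\in(0,1]$, put*
$$\rho=\min\{P^2,1/\lambda\}.$$

1. *Under the lattice assumption, for every constant $\delta>0$, the output $x$ of any efficient algorithm w.h.p. satisfies $f(x)\ge 2^{-n^\delta}\rho\cdot\mathrm{OPT}$.*
2. *If $D$ is complete, then w.h.p. $f(x_{\rm orig})\le n^{O(1)}\rho\cdot\mathrm{OPT}$.*

Thus, for complete $D$ and $\lambda\le2^{-n^{\Omega(1)}}$, the best efficient ratio is $\rho^{1\pm o(1)}$, and returning the unchanged input attains it. Taking $P=2^d$ gives the following.

**Corollary 1.** *In the setting of Theorem 3 and under the lattice assumption, the best ratio efficiently achievable on randomly initialized networks with $\lambda\le4^{-d}$ is $4^{d\pm o(d)}$.*

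The proof of Theorem 2 also shows that MCA has no finite approximation ratio on typical instances.

**Corollary 2.** *Take a smoothed family of networks with $D=\{0,1\}^d$ and its $b$-bit model, where $n^\delta\le b\le d/(10L)$ for a constant $\delta>0$. W.h.p., $x^*$ has a semi-factual that changes more than $d/4$ features. Under the lattice assumption, an efficient algorithm finds a semi-factual of $x^*$ other than $x^*$ with probability only $o(1)$.*

The idea behind the average-case proofs is as follows. By Eq. 1, a good counterfactual yields a low-degree polynomial with small integer coefficients that nearly vanishes at the parameters. We prove that no such polynomial can be found efficiently at a randomly perturbed point. This argument does not depend on what the base model computes.

## 5 Discussion of Open Questions & Implications for the XAI Community

The results rule out a natural response to worst-case hardness, namely to promise approximately optimal counterfactuals for most models only. Several of our hypotheses cannot simply be dropped.

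- **Richness.** For tree and kNN models, trying $x_{\rm orig}$ and every element of a stored complete set $D$ gives a $d$-approximation with circuits of size $P\,n^{O(1)}$.
- **A cryptographic assumption.** For samplable families, Theorem 2 implies that $(\bar w,x^*)\mapsto(\bar w,h(x^*))$ is hard to invert, because the better of $x_{\rm orig}$ and any preimage is a $d$-approximation. A proof from P ≠ NP alone would therefore base one-way functions on P ≠ NP.
- **Discrete features for networks.** On a convex domain, bisection between two inputs whose predictions enclose $y$ approaches $y$ exponentially fast.

Our results share a limitation with those of Artelt et al.: they concern regression with a very large weight on the prediction error. They also use $n^{\Omega(1)}$ bits per parameter. They do not say that changing the class of a typical classifier is hard. In practice they argue for requesting an interval of predictions, since meeting a point target very precisely is typically infeasible.

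The average-case ratio for $\lambda\ge n^{-O(1)}$ remains open. So do networks of growing depth, and the question of whether SIS suffices for two hidden layers.

## 6 Conclusion

Exponential inapproximability of WACHTER-CFE occurs near every rich ReLU network, additive tree model and kNN model of the kinds considered. Under lattice assumptions it occurs for almost all nearby models. With a noisy target and exponentially small $\lambda$, efficient algorithms improve on leaving the input unchanged by lower-order factors only.

## References

- M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.
- M. Ajtai. The shortest vector problem in $L_2$ is NP-hard for randomized reductions. *STOC*, 1998.
- A. Artelt, M. Olsen, K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025. arXiv:2601.09455.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
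- P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux, J. Verschae. Explaining k-nearest neighbors: Abductive and counterfactual explanations. arXiv:2501.06078, 2025.
- S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.
- M. Benedetti et al. Collision resistance of single-layer neural nets. arXiv:2606.03807, 2026.
- A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- V. Cini, R. W. F. Lai, G. Malavolta. Lattice-based succinct arguments from vanishing polynomials. *CRYPTO*, 2023.
- Z. Cui, W. Chen, Y. He, Y. Chen. Optimal action extraction for random forests and boosted trees. *KDD*, 2015.
- C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.
- S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.
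- R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.
- K. Jyrkinen, R. W. F. Lai. Vanishing short integer solution, revisited. *PKC*, 2025.
- R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.
- V. Lyubashevsky, A. Palacio, G. Segev. Public-key cryptographic primitives provably as secure as subset sum. *TCC*, 2010.
- V. Lyubashevsky, C. Peikert, O. Regev. On ideal lattices and learning with errors over rings. *J. ACM*, 2013a.
- V. Lyubashevsky, C. Peikert, O. Regev. A toolkit for ring-LWE cryptography. *EUROCRYPT*, 2013b.
- C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. *FOCS*, 2008.
- M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
- N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
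- S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harv. JL & Tech.*, 2017.
- L. Weng et al. Towards fast computation of certified robustness for ReLU networks. *ICML*, 2018.

## A Appendix

### A.1 Conventions and Observations

Throughout, $n$ is large, and distances between distributions are total variation distances. In a smoothed family, $\|w\|_\infty\le n^{c+1}$ except with exponentially small probability.

An algorithm reads polynomially many bits of each real input. Every random real in our reductions has density at most $2^{n^{O(1)}}$. Sampling and computing with polynomially many extra bits therefore gives the correct leading bits except with exponentially small probability, which we neglect.

**Observation 1.** *For networks, if $x$ is live and $x'\ne x$, then $\Pi_{w,x}\ne\Pi_{w,x'}$.*

Indeed, a first-layer bias occurs in $\Pi_{w,x}$ exactly when $x$ is live. In that case, a weight leaving feature $i$ occurs exactly when $x_i=1$.

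**Observation 2.** *For polynomially bounded $w$, the output and all pre-activations are bounded by $n^{O(1)}$ and are $n^{O(1)}$-Lipschitz in $w$. In a smoothed family, even with halved noise levels, all pre-activations at $x^*$ w.h.p. exceed $n^{-c-2}$ in absolute value. In particular, $x^*$ is w.h.p. live for $\bar w$ if $b\ge n^\delta$.*

The first claim follows by induction over the layers. For the second, condition on everything except a neuron's bias. Its pre-activation then has density at most $n^c$, and a union bound applies.

**Observation 3.** *If $g$ is Gaussian with standard deviation $\sigma$, and $u$ is independent and uniform on $[0,1)$, then $(\lfloor Mg\rfloor+u)/M$ is within distance $1/(M\sigma)$ of $g$.*

The new density averages the old density $\varphi$ over intervals of length $1/M$, so their $L^1$-distance is at most $M^{-1}\int|\varphi'|$.

**Observation 4.** *Let $F\neq0$ be a multilinear integer polynomial of degree $\ell\le L$. Fix a monomial $X_{i_1}\cdots X_{i_\ell}$ of $F$, and put $G_0=F$ and $G_j=\partial_{i_j}G_{j-1}$. If $0<t\le1$ and $|F(w)|<t^L$, then some $j<\ell$ satisfies*
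$$|G_j(w)|<t^{L-j}\quad\text{and}\quad|G_{j+1}(w)|\ge t^{L-j-1}.$$

This holds because $G_\ell$ is a nonzero integer, so $|G_\ell|\ge t^{L-\ell}$.

### A.2 Proof of Theorem 1

We hide a Subset Sum instance in the low-order bits of shattered parameters. The use of shattering in hardness proofs appears in Ajtai (1998) and Papadimitriou et al. (2008).

Let $\eta=n^{-c}/2$. We first move each base parameter by at most $\eta$. Leaf values, labels and the output bias go to multiples of $\eta$, and output weights go to nonzero multiples of $\eta$. First-layer weights are rounded up to multiples of $\eta$, and hidden biases are rounded up to odd multiples of $\eta/2$.

Call the resulting model $h_1$. Active neurons have stayed active, and all pre-activations have absolute value at least $\eta/2$. The values of $h_1$ lie in an explicit set $Y$ of polynomially many multiples of $\Delta=\eta^2/(2T)$.

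For tree and kNN models, let $z(x)$ be the indicator vector of the selected parameters, and let $a=1/T$. For networks, some neuron is active on at least $P/n$ inputs. Let $a$ be its output weight, and let $z(x)=x$ if it is active and $z(x)=0$ otherwise. We identify the coordinates of $z$ with its incoming weights.

The Sauer–Shelah lemma implies that a subset of $\{0,1\}^n$ shattering no $m+1$ coordinates has at most $(n+1)^m$ elements. Hence the vectors $z(x)$ shatter a set $S$ of $n^{\Omega(1)}$ coordinates.

Take a Subset Sum instance with positive integers $u_i$ and target $t$. Choose $n$, polynomial in its encoding length, so that this length is at most $\min\{|S|,n/4\}$. View $u$ as a vector supported on $S$, and add $2^{-n}u$ to the corresponding parameters. Since $2^{-n}(\|u\|_1+t)\le2^{-n/2}$, no neuron changes its state, and the new model $h$ is within $n^{-c}$ of the base.

For $y_0\in Y$ and $y=y_0+2^{-n}at$, we have
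$$h(x)-y=(h_1(x)-y_0)+2^{-n}a\,(\langle u,z(x)\rangle-t).$$
The first term is a multiple of $\Delta$. The second is a multiple of $2^{-n}a$ of absolute value below $\Delta/2$. Thus $|h(x)-y|<2^{-n}|a|$ exactly when both vanish.

Run the approximation algorithm for every $y_0\in Y$, with $\lambda=2^{-\lceil p(n)\rceil}(2^{-n}a)^2/(2n)$. If the instance is solvable, shattering gives an $x$ with $\langle u,z(x)\rangle=t$. For $y_0=h_1(x)$ we have $\mathrm{OPT}\le\lambda n$. The output $x'$ then has squared error below $(2^{-n}a)^2$, so $z(x')$ solves the instance. With $h_1$, $x_{\rm orig}$ and $S$ as advice, this places Subset Sum in P/poly. If they are computable in polynomial time, it places Subset Sum in P.

It remains to compute $S$ for networks. The active inputs of some neuron shatter $n^{\Omega(1)}$ coordinates. Fixing the other coordinates to the values that maximize its pre-activation gives a subcube on which it is always active. For each neuron, a largest such subcube is found by starting from a maximizing input and freeing coordinates in increasing order of absolute weight. We use the best neuron and its free coordinates. ∎

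### A.3 Relations Among Random Reals Are Hard to Find

In Lemmas 1 and 3, $w$ consists of at most $n$ independent Gaussians, with means in $[-n^c,n^c]$ and standard deviations in $[n^{-c},n^c]$. Fix a constant $0<\delta\le1/2$. A *$\delta$-relation* is a nonzero multilinear polynomial $F$ without constant term, with integer coefficients in $[-n,n]$, such that $|F(w)|\le2^{-n^\delta}$.

The first lemma is a variant of the number partitioning theorem of Vafa & Vaikuntanathan (2025). We include a proof for general means and variances, using the digit encoding of Lyubashevsky et al. (2010).

**Lemma 1.** *Under SIS, an efficient algorithm given $w$ finds a linear $\delta$-relation with probability at most $1/n$.*

*Proof.* Let $k=\lceil n^{\delta/2}\rceil$, and let $Q\in[n^4,2n^4]$ be prime. Given a uniform matrix $A$ with entries in $\{0,\dots,Q-1\}$, draw a copy $w'$ of $w$ and uniform $r_i\in[0,1)$. Put
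$$u_i=\sum_{j=1}^kA_{ji}Q^{-j}+r_iQ^{-k},\qquad w_i=2^{-k}(\lfloor2^kw_i'\rfloor+u_i).$$
The $u_i$ are independent and uniform on $[0,1)$. By Observation 3, this vector has negligible distance from the required distribution.

Suppose the algorithm returns a relation with coefficient vector $z$. Since $2^{-n^\delta}\le(2Q)^{-k}$, the number $\langle z,u\rangle$ is within $Q^{-k}$ of an integer. So for $1\le j\le k$, the number $Q^j\langle z,u\rangle$ is within $1$ of a multiple of $Q$. Also, $Q^ju_i\in A_{ji}+[0,1)+Q\mathbb Z$. Hence $(Az)_j$ is within $\|z\|_1+1$ of a multiple of $Q$. This gives an SIS solution $(z,e)$ of length at most $n^3\le Q/k$. ∎

Deeper networks lead to relations of higher degree. Finding these is a real-valued analogue of the vanishing SIS problem (Cini et al., 2023; Jyrkinen & Lai, 2025). To handle them, we first convert ring elements into uniform reals.

Let $\zeta=e^{\pi\mathrm i/k}$ and $\psi(r)=\operatorname{Re}r(\zeta)$. Note that $\|rr'\|\le\|r\|\|r'\|$ and $|r(\zeta)|\le\|r\|$. Complex conjugation acts on $R\cong\mathbb Z[\zeta]$ and preserves the norm.

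**Lemma 2.** *Let $k\ge16$ and $\gamma=Q^{-k/8}$. Let $v\in R$ have independent uniform coefficients in $\{0,\dots,Q-1\}$, and let $\xi$ be independent and uniform on $[0,\gamma]$. Then*
$$u=\frac{\psi(v)+\xi}{Q}\bmod 1$$
*is within distance $2k^2/\sqrt Q$ of uniform on $[0,1)$.*

*Proof.* At least $Q^{k/2}$ elements of $R$ have all coefficients in $[0,\sqrt Q]$. Their values at $\zeta$ lie in a disc of radius $k\sqrt Q$. Comparing areas, two of them have a difference $\alpha\ne0$ with
$$\|\alpha\|\le k\sqrt Q,\qquad|\alpha(\zeta)|\le4k\sqrt Q\,Q^{-k/4}.$$
Since $X^k+1$ is irreducible, $\alpha$ has an inverse with rational coefficients.

Given $t\in[0,1]$, round the coefficients of $t\alpha^{-1}$ to the nearest integers and multiply by $\alpha$. The result is an element $r=t+\alpha e\in R$, where $e$ has real coefficients and $\|e\|\le k/2$. Therefore
$$\|r\|\le k^2\sqrt Q,\qquad|\psi(r)-t|\le2k^2\sqrt Q\,Q^{-k/4}.$$

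Shifting $v$ by $r$ moves its distribution by at most $\|r\|/Q\le k^2/\sqrt Q$. Shifting $\xi$ by $t-\psi(r)$ moves its distribution by at most $|t-\psi(r)|/\gamma\le k^2/\sqrt Q$. Together these shifts rotate $u$ by $t/Q$.

The distribution of $u$ is exactly invariant under rotation by $1/Q$, because the constant coefficient of $v$ is uniform modulo $Q$. Thus every rotation moves it by at most $2k^2/\sqrt Q$. Averaging over all rotations proves the claim. ∎

**Lemma 3.** *Under Ring-LWE, for every constant $L$, an efficient algorithm given $w$ finds a $\delta$-relation of degree at most $L$ with probability at most $1/n$.*

*Proof.* We use a lossiness argument in the style of Goldwasser et al. (2010). All coordinates but one are replaced by pseudorandom reals on which small polynomials take few values. A relation would then confine the remaining coordinate to a tiny set.

Suppose an algorithm succeeds with probability above $1/n$ for infinitely many $n$. Let $k\in[n^{\delta/2},2n^{\delta/2})$ be a power of two. For an integer constant $C'\ge\max\{14,c_0\}$ chosen below, let $Q$ be the least prime congruent to $1$ modulo $2kn^{C'}$. Then $Q\ge n^{C'}$, and $Q$ is polynomially bounded by Linnik's theorem. Put
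$$\gamma=Q^{-k/8},\qquad t=\gamma^{1/L},\qquad M=n^{c+4}.$$
Let $\hat w$ be $w$ truncated to polynomially many binary places, at least $n$ and at least as many as the algorithm reads.

*A testable event.* Let $E_i$ be the event that the following three conditions hold:

- $\|\hat w\|_\infty\le n^{c+1}$.
- The output $F$ is multilinear of degree at most $L$, with integer coefficients in $[-n,n]$.
- Some partial derivative $G$ of $F$, of some order $0\le j<L$, satisfies
$$|G(\hat w)|<t^{L-j},\qquad|\partial_iG(\hat w)|\ge t^{L-j-1}. \tag{2}$$

This event can be tested in polynomial time. When the first condition holds, a $\delta$-relation has $|F(\hat w)|\le2^{-n^\delta}+n^{O(1)}2^{-n}<t^L$. By Observation 4, some index $i$ therefore has $\Pr[E_i]\ge1/(2n^2)$. Fix this index.

*The distinguisher.* By Ring-LWE and a hybrid argument, $(a,(v_l)_{l\ne i})$ with $v_l\equiv as_l+e_l$ and independent $s_l,e_l\sim\chi$ is indistinguishable from uniform. We represent residues with coefficients in $\{0,\dots,Q-1\}$.

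Given such a tuple, form $u_l$ from $v_l$ and a fresh $\xi_l$ as in Lemma 2. Draw a copy $w'$ of $w$ and set
$$w_i=w_i',\qquad w_l=(\lfloor Mw_l'\rfloor+u_l)/M\quad(l\ne i).$$
Run the algorithm and accept if $E_i$ holds.

*Uniform case.* By Lemma 2 and Observation 3, the constructed vector is within distance $n(n^{-4}+2k^2/\sqrt Q)\le2n^{-3}$ of the true distribution. We accept with probability at least $1/(4n^2)$.

*Ring-LWE case.* In $R$ we have $v_l=as_l+e_l+Qq_l$. Since $\|a\|,\|v_l\|\le kQ$, it follows that $\|q_l\|\le3k^{c_0+1}$.

Put $\omega=a(\zeta)/Q$, $w_i^\circ=w_i$, and $w_l^\circ=w_l-\xi_l/(QM)$ for $l\ne i$. Then $\|w^\circ-\hat w\|_\infty\le2\gamma$, and
$$Mw_l^\circ=m_l+\operatorname{Re}\big(\omega s_l(\zeta)+Q^{-1}e_l(\zeta)+q_l(\zeta)\big)$$
for an integer $m_l$. The real part equals $\psi(v_l)/Q\in[-k,k]$, so on $E_i$ we have $|m_l|\le2Mn^{c+1}$. Hence $2Mw_l^\circ$ is an affine polynomial in the three numbers $\omega$, $\overline\omega$ and $Q^{-1}$. Its coefficients lie in $R$ and have norm $n^{O(1)}$, with an exponent *independent of $C'$*.

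Write $G=A+X_iB$, where $A$ and $B$ do not involve $X_i$. Then $(2M)^LA(w^\circ)$ and $(2M)^LB(w^\circ)$ are polynomials of degree at most $L$ in the same three numbers. Each has at most $(L+1)^3$ coefficients in $R$, again of norm $n^{O(1)}$. There are only $n^{O(k)}$ ring elements of such norm. Consequently, on $E_i$, both $A(w^\circ)$ and $B(w^\circ)$ lie in a set $S_a$ that depends only on $a$ and satisfies
$$|S_a|\le n^{Kk}$$
for an integer $K=K(c,c_0,L)$.

After enlarging $K$, passing from $\hat w$ to $w^\circ$ changes $G$ and $B$ by at most $n^Kt^L$. As $t$ is superpolynomially small, Eq. 2 gives $|G(w^\circ)|\le2n^Kt^{L-j}$ and $|B(w^\circ)|\ge t^{L-j-1}/2$. Therefore
$$\left|w_i+\frac{A(w^\circ)}{B(w^\circ)}\right|\le4n^Kt.$$
The variable $w_i$ is independent of $a$ and has density at most $n^c$. A union bound over $S_a\times S_a$ yields
$$\Pr[E_i]\le 8n^{K+c}\,n^{2Kk}\,Q^{-k/(8L)}.$$
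This is negligible for $C'\ge24KL$, contradicting Ring-LWE. ∎

We now return to the models.

**Lemma 4.** *Take a smoothed family and its $b$-bit model $h$, where $n^\delta\le b\le n^{O(1)}$. Let $\nu$ be as in Theorem 3. Under the lattice assumption, an efficient algorithm given $(\bar w,x^*,\bar\nu)$ has probability $o(1)$ of finding an input $x$ with either of the following properties:*

- *(a) $h(x)=h(x^*)$ and $\Pi_{\bar w,x}\ne\Pi_{\bar w,x^*}$;*
- *(b) $|h(x)-h(x^*)-\bar\nu|\le2^{-n^\delta}$.*

*Proof.* Since $x^*$ is independent of $(w,\nu)$, we may hard-wire its most favorable value. Treat $\nu$ as a further coordinate with variable $X_0$, increasing $c$ if necessary.

Form $F=\Pi_{\bar w,x}-\Pi_{\bar w,x^*}$ in case (a), and $F=\Pi_{\bar w,x}-\Pi_{\bar w,x^*}-TX_0$ in case (b). In both cases $F\ne0$. By Eq. 1, $|F(\bar w,\bar\nu)|\le n2^{-n^\delta}$. Undoing the rounding w.h.p. changes this value by at most $n^{O(1)}2^{-b}$, so $F$ is a $(\delta/2)$-relation. Lemma 1 now covers tree and kNN models, and Lemma 3 covers networks under Ring-LWE.

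To use SIS for one hidden layer, note that w.h.p. all output weights satisfy $n^{-c-2}\le|a_j|\le n^{c+1}$. Fix the most favorable such values. Each monomial of $F$ is the output bias, $X_0$, or the product of some $a_j$ with one incoming parameter of neuron $j$. These quantities are now independent Gaussians that satisfy the hypotheses of Lemma 1 with a larger $c$. They determine $(w,\nu)$ efficiently, and $F$ is a linear relation among them. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

In both proofs we may assume $\delta\le1/2$.

*Proof of Theorem 2.* By Eq. 1, all values of $h$ are multiples of $(T2^{Lb})^{-1}$. Since $\mathrm{OPT}\le f(x^*)\le\lambda n$, a $2^{p(n)}$-approximation $x$ has squared error below $n^{-2}2^{-2Lb}$. Hence $h(x)=h(x^*)$. By Lemma 4(a), it remains to bound the probability that $\Pi_{\bar w,x}=\Pi_{\bar w,x^*}$.

W.h.p., $h$ takes at most $V=2^{Lb}n^{O(1)}\le\sqrt P\,n^{O(1)}$ values. Fix such a $\bar w$. The algorithm learns about $x^*$ only through $y$, so it has at most $V$ possible outputs. By Observation 1 or Definition 2, each output shares its path polynomial with at most one live element of $D$. Since $x^*$ is live w.h.p., the probability in question is at most $V/P+o(1)=o(1)$. ∎

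*Proof of Corollary 2.* Now $h$ w.h.p. takes at most $V=2^{d/10}n^{O(1)}$ values. The probability that $x^*$ lies in a level set of size at most $2^{0.85d}$ is then at most $V2^{-0.15d}=o(1)$. A Hamming ball of radius $d/4$ has at most $2^{0.82d}$ elements, which proves existence. Hardness follows from Observation 1 and Lemma 4(a). ∎

### A.5 Proof of Theorem 3

We need to show that a noisy target is still very close to an attainable prediction. The Fourier argument below follows the method of Kaufman (1968) for projections of measures.

**Lemma 5.** *In the setting of Theorem 3, w.h.p. some $x\in D$ satisfies $|h(x)-y|\le n^{O(1)}/P$.*

*Proof.* Since $P\le2^n$ and $b\ge2n$, Observation 2 allows us to ignore rounding.

*Step 1: linearization.* We expose all of the parameter noise except for an independent component $\xi\sim\mathcal N(0,s^2I)$. The exposed part will determine a set $D'\subseteq D$, numbers $\beta_x$ and vectors $z_x$ such that:

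1. W.h.p., $x^*\in D'$. By Markov's inequality, w.h.p. also $|D'|\ge P/2$.
2. W.h.p., $h_w(x)=\beta_x+\langle z_x,\xi\rangle$ for all $x\in D'$.
3. For some $\kappa=n^{-O(1)}$, distinct $x,x'\in D'$ satisfy $s\|z_x-z_{x'}\|_2\ge\kappa$.

For tree and kNN models, take $s=n^{-c}/2$ and $D'=D$, and let $z_x$ be $1/T$ times the indicator vector of the selected parameters.

For networks, write $w=w'+\xi+\xi'$ as a sum of independent Gaussian vectors. Here $\xi$ is supported on the first layer and $\xi'$ on the other layers. Both are centered, with standard deviation $s=n^{-c'}$ per coordinate. We expose $w'$ and $\xi'$.

Call $x$ *stable* if its set of active neurons is the same for all parameters within $\ell_\infty$-distance $ns$ of $w'$. W.h.p., $w$ lies in this box. For a large constant $c'$, Observation 2 shows that $x^*$ is w.h.p. stable, and hence also live for $w'$. For stable $x$ and $w$ in the box, $h_w(x)=\Pi_{w',x}(w'+\xi+\xi')$. This expression is affine in $\xi$, which defines $\beta_x$ and $z_x$.

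For each stable live $x$, choose an active first-layer neuron $j(x)$. The derivative $g_x$ of $\Pi_{w',x}$ with respect to its bias is a nonzero multilinear integer polynomial in the later weights. Apply Observation 4 with $t=s/n$. Each of the at most $L$ alternatives confines one variable, given the others, to an interval of length $2t$. Given $w'$, these variables are independent with densities at most $1/s$. Thus
$$\Pr\big[|g_x(w'+\xi')|<(s/n)^L\big]\le2L/n.$$

Let $D'$ consist of the stable live $x\in D$ with $|g_x(w'+\xi')|\ge(s/n)^L$. Properties 1 and 2 follow. For property 3, suppose without loss of generality that $x_i=1$ and $x_i'=0$. At the weight from feature $i$ to neuron $j(x)$, the vector $z_x$ has entry $g_x(w'+\xi')$, while $z_{x'}$ has entry $0$.

*Step 2: Fourier estimate.* Fix the exposed part, with $|D'|\ge P/2$. Given $\xi$, let $\mu$ be the distribution of $\beta_x+\langle z_x,\xi\rangle$ for uniform $x\in D'$. Expanding over pairs of inputs and using property 3 gives
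$$\mathbb E_\xi|\hat\mu(t)|^2\le2/P+e^{-\kappa^2t^2/2}\qquad(t\in\mathbb R).$$
Let $\mu_r$ be the density of $\mu*\mathcal N(0,r^2)$. For $0<r\le\tau$,
$$0\le e^{-r^2t^2/2}-e^{-\tau^2t^2/2}\le\min\{e^{-r^2t^2/2},\ \tau^2t^2/2\}.$$
Plancherel's identity therefore gives
$$\mathbb E_\xi\|\mu_r-\mu_\tau\|_2^2=O\!\left(\frac1{Pr}+\frac{\tau^4}{\kappa^5}\right).$$

Choose $H=n^{O(1)}$ so that w.h.p. $|h_w|\le H-1$ everywhere. Take $r=nH/P$, and let $C\ge1$ be large enough that $\tau^4\le\kappa^5/(nH)$. By Cauchy–Schwarz,
$$\mathbb E_\xi\int_{-H}^H|\mu_r-\mu_\tau|=O(n^{-1/2}).$$
Let $U$ be the set of points of $[-H,H]$ at distance more than $nr$ from the support of $\mu$. A Gaussian tail bound gives $\int_U\mu_r=o(1)$, and so $\mathbb E_\xi\int_U\mu_\tau=o(1)$.

Given $\xi$ and the event $x^*\in D'$, the number $\beta_{x^*}+\langle z_{x^*},\xi\rangle+\nu$ has density $\mu_\tau$. By properties 1 and 2, it w.h.p. equals $y$, which w.h.p. lies in $[-H,H]$. Hence w.h.p. $y$ is within $nr=n^{O(1)}/P$ of $h_w(x)$ for some $x\in D'$. ∎

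*Proof of Theorem 3.* By Lemma 5, w.h.p.
$$\mathrm{OPT}\le n^{O(1)}P^{-2}+\lambda n\le n^{O(1)}/\rho.$$
We may assume $\delta\le1$. By Lemma 4(b) with exponent $\delta/2$, the output $x$ of an efficient algorithm w.h.p. has $f(x)\ge2^{-2n^{\delta/2}}$. These two bounds prove part 1.

For part 2, completeness implies that $h$ takes at most $P$ values. The noise $\nu$ is independent of $(h,x^*)$ and has density at most $1/\tau$. The probability that $y$ is within $\tau/(nP)$ of a value of $h$ is therefore at most $2/n+2P2^{-b}/\tau=o(1)$. So w.h.p. $\mathrm{OPT}\ge\tau^2/(nP)^2$.

If $x_{\rm orig}$ is optimal, there is nothing to prove. Otherwise $\mathrm{OPT}\ge\lambda$ as well, and thus $\mathrm{OPT}\ge n^{-O(1)}/\rho$. Since w.h.p. $f(x_{\rm orig})\le n^{O(1)}$, part 2 follows. ∎
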